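# Worst-Case Forecast Horizons for Solvable Classes of Infinite Horizon Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lortz, Dolinskaya, Ghate and Smith gave an algorithm that, under their assumptions, solves every solvable deterministic infinite horizon problem. We ask how far ahead it, or any other correct procedure, may have to look. We study classes that satisfy their assumptions and in which every problem is solvable, there are at most $m$ states per period, all transitions are feasible, and the costs of each period after the second are drawn freely from a fixed menu. For costs in $\{0,1\}$ and any discount factor, the worst-case forecast horizon is the Bell number $B_{m+2}$ up to a factor $O(m)$, and hence is $((1+o(1))\,m/(e\ln m))^m$. With a fixed number $k$ of first decisions it is asymptotic to $(k+2)^m/k!$. For bounded integer costs and a rational discount factor $\alpha$ there is a dichotomy. If $1/\alpha$ is an integer, the worst case is $(\Theta(m/\ln m))^m$. Otherwise, for a cost bound depending only on $\alpha$, it is at least doubly exponential.

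## 1 Introduction

A planner who must act today would like to know how much of the future has to be forecast first. A *forecast horizon* is a number of periods whose data identify an optimal first decision, whatever comes later. A problem that has one is called *well-posed*. Lortz, Dolinskaya, Ghate and Smith [10] showed, under structural assumptions, that being well-posed, being solvable and having coalescent optimal solutions are the same property. Their algorithm reads the forecast one period at a time and stops on every well-posed problem. Unlike earlier general methods, it allows ties among optimal first decisions.

That guarantee does not say when the algorithm stops. No bound is possible in a compact class that contains an ill-posed problem, because nearby forecasts require arbitrarily long horizons. So consider the most favorable case, in which each period brings one of finitely many cost tables and *every* resulting problem is solvable. One horizon then serves the whole class. We ask how large it can be when there are $m$ states per period and any state can follow any other.

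For such classes, under the assumptions of [10], we prove the following.

- With costs in $\{0,1\}$ and any discount factor, the worst case is $B_{m+2}$ up to a factor $O(m)$, where $B_n$ is the number of partitions of an $n$-element set. We obtain the exact value for two first decisions, and the asymptotic value for any fixed number of them (Corollary 4.3).
- Ties cause this superexponential growth. With costs in $\{0,1\}$ and a unique optimal first decision for every forecast, the horizon is $O(4^m)$ (Theorem 3.3).
- Menus of fewer than $3m$ tables already attain the growth rate $((1+o(1))\,m/(e\ln m))^m$ (Theorem 4.4).
- With larger integer costs, the arithmetic of the discount factor $\alpha$ matters. If $1/\alpha$ is an integer, a fixed cost bound changes the worst case by a factor at most exponential in $m$. For every other rational $\alpha$ and a suitable fixed cost bound, the *logarithm* of the worst case is at least $((1-o(1))\,m/(e\ln m))^m$ (Theorem 5.2).

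The lower bounds concern the information needed to make a decision, so they apply to every algorithm.

### 1.1 Related Work

Bean and Smith [2, 3] established the existence and discovery of horizons when the optimum is unique. Federgruen and Tzur [9] studied the detection of minimal forecast horizons. Cheevaprawatdomrong, Schochetman, Smith and Garcia [6] set the goal of solving every well-posed problem in a class, and [10] met it for deterministic problems with multiple optima. These papers concern existence and detection. We know of no earlier determination of the worst-case horizon of a class that has ties and is solvable throughout.

The closest quantitative results concern products of $m\times m$ matrices taken from a given set. Paz [11] showed that if all long products of stochastic matrices are scrambling, then so are all products of length $(3^m-2^{m+1}+1)/2$. Cohen and Sellers [8] obtained the bound $2^m-2$ for positivity. Chevalier, Hendrickx and Jungers [7] gave tight bounds for consensus. We borrow two devices from this literature: repeating a segment after which a pattern of sets recurs, and assigning one matrix to each pattern in an extremal example.

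Those bounds are singly exponential, because one or two sets of states witness a failure. A failure of the stopping test of [10] may need a different set for each first decision. The main step in our upper bound shows that a smallest family of witnesses gives *disjoint* sets. This is why partitions appear.

The finiteness of the set of normalized cost differences when $1/\alpha$ is an integer was used by Boker and Henzinger [4] to determinize discounted-sum automata. The division in Lemma 5.1 is the standard one for rational base numeration [1].

### 1.2 Paper Outline

Section 2 states the model and its assumptions. Section 3 proves the upper bound, and Section 4 constructs classes that meet it. Section 5 treats the remaining rational discount factors. Section 6 transfers a lower bound to equipment replacement and production planning, and Section 7 concludes.

## 2 Notation and Problem Statement

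Fix a discount factor $\alpha\in(0,1)$ and integers $2\le k\le m$ and $C\ge1$. Write $\beta=1/\alpha$ and $[m]=\{1,\dots,m\}$. The states at the beginning of period $n$ are

$$S_1=\{0\},\qquad S_2=[k],\qquad S_n=[m]\quad(n\ge3).$$

The decision in period $n$ is the choice of the next state, and every choice is feasible. Thus there are $k$ first decisions. The data of period $n$ form a *table* $\phi_n:S_n\times S_{n+1}\to\{0,1,\dots,C\}$. Given a *forecast* $\phi=(\phi_1,\phi_2,\dots)$, the problem is to minimize

$$\sum_{n=1}^\infty \alpha^{n-1}\phi_n(s_n,s_{n+1})$$

over all state sequences, which we call *plans*. Let $X_1^*(\phi)\subseteq[k]$ be the set of optimal first decisions.

A *menu class* is a set of forecasts

$$\Phi=\Sigma_1\times\Sigma_2\times\Sigma\times\Sigma\times\cdots,$$

where $\Sigma_1,\Sigma_2,\Sigma$ are nonempty sets of tables. We call $\Sigma$ the *menu*. A *prefix* of length $n\ge1$ is a truncation $u=(\phi_1,\dots,\phi_n)$ of a forecast in $\Phi$. A *continuation* of $u$ is a sequence $\theta$ with $u\theta\in\Phi$.

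**Definition 2.1.** *A prefix $u$ is **settled** if some first decision belongs to $X_1^*(u\theta)$ for every continuation $\theta$. A forecast is **well-posed** if it has a settled prefix, whose length is then a **forecast horizon**.*

Every extension of a settled prefix is settled. If all forecasts in $\Phi$ are well-posed, König's lemma shows that all sufficiently long prefixes are settled. Let $H(\Phi)$ be the least length at which all prefixes are settled. Any correct procedure for $\Phi$ must look at least as far as period $H(\Phi)$ on some forecast, provided $H(\Phi)\ge2$.

### 2.1 Key Assumptions

For a prefix $u$ of length $n$, let $T_u\subseteq S_{n+1}$ be the set of *potentially optimal states*. These are the states occupied at the beginning of period $n+1$ by an optimal plan for $u\theta$, for some continuation $\theta$.

Assumptions 2.1–2.3 of [10] hold in every menu class. So does their reachability Assumption 2.5, with $L=1$. Their Assumption 2.4 is the following.

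**Assumption 2.1.** *For every prefix $u$ of length $n$ and every $s\in T_u$, there is a continuation $\theta$ for which $s$ is the only optimal state at the beginning of period $n+1$.*

Their Assumption 4.1 asks that the sets $T_u$ be known. Our upper bound does not need it, and in the examples of Sections 4 and 5 these sets are given explicitly by Lemma 3.1(c).

**Definition 2.2.** *A menu class is **admissible** if it satisfies Assumption 2.1 and all its forecasts are well-posed. Let $H_{\alpha,C}(m,k)$ be the largest value of $H(\Phi)$ over admissible classes, and let $H_{\alpha,C}(m)=\max_{2\le k\le m}H_{\alpha,C}(m,k)$.*

These numbers are finite because there are finitely many menu classes with given parameters.

### 2.2 Counting Partitions

Let $b(m,j)$ be the number of ways to choose a set $T\subseteq[m]$ together with an unordered family of $j$ disjoint nonempty subsets of $T$. By inclusion and exclusion,

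$$b(m,j)=\frac1{j!}\sum_{i=0}^j(-1)^i\binom ji(j+2-i)^m. \tag{1}$$

Adjoin one new point to $[m]\setminus T$ and another to the part of $T$ not covered by the family. This identifies the choices, over all $j\ge0$, with the partitions of $m+2$ points that separate the two new points. There are $B_{m+2}-B_{m+1}$ such partitions. Since $b(m,0)+b(m,1)=3^m$,

$$Q_m:=\sum_{j=2}^m b(m,j)=B_{m+2}-B_{m+1}-3^m. \tag{2}$$

We use the classical estimates $B_m^{1/m}\sim m/(e\ln m)$ and $B_m/B_{m+1}\to0$; see [5].

## 3 An Upper Bound on the Horizon

We first express the stopping test of [10] in terms of labels on states. Let $u$ be a prefix of length $n$ and let $s\in S_{n+1}$. Write $g_u(s)$ for the least discounted cost of a path that reaches $s$ in $n$ periods. The *label* $\Lambda_u(s)$ is the nonempty set of first decisions of the paths that attain $g_u(s)$. Put

$$d_u(s)=\beta^n\Big(g_u(s)-\min_t g_u(t)\Big).$$

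Let $V_\theta(s)$ be the optimal cost from $s$ under a continuation $\theta$, discounted to the first period of $\theta$. By the principle of optimality, the optimal states for $u\theta$ at the beginning of period $n+1$ are the minimizers of $d_u+V_\theta$, and

$$X_1^*(u\theta)=\bigcup\{\Lambda_u(s): s\text{ minimizes }d_u+V_\theta\}. \tag{3}$$

The *exposing table* $E_s$ charges $0$ for every move out of $s$, and $C$ for every move out of any other state.

**Lemma 3.1.** *In a menu class, the following hold.*

*(a) If $\bigcap_{s\in T_u}\Lambda_u(s)\ne\emptyset$, then $u$ is settled. Under Assumption 2.1 the converse holds.*

*(b) Every $s\in T_u$ satisfies $d_u(s)\le C$.*

*(c) Suppose that $\Sigma_2$ and $\Sigma$ contain all exposing tables. Then $T_u=\{s:d_u(s)\le C\}$, and every prefix with an exposing table after period 1 is settled. If $d_u(s)\ne C$ for all $u$ and $s$, then Assumption 2.1 holds.*

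*Proof.* Part (a) follows from (3). For the converse, note that under Assumption 2.1 each $\Lambda_u(s)$ with $s\in T_u$ equals $X_1^*(u\theta)$ for some $\theta$.

Every state can move to the optimal successor of every other state, so $|V_\theta(s)-V_\theta(t)|\le C$. Comparing $s\in T_u$ with a state $t$ for which $d_u(t)=0$ gives (b).

If $\theta$ begins with $E_s$, then $V_\theta(t)=V_\theta(s)+C$ for all $t\ne s$. The set (3) is then independent of the rest of $\theta$. Moreover, $s$ minimizes $d_u+V_\theta$ if $d_u(s)\le C$, and it is the only minimizer if $d_u(s)<C$. This gives (c). $\square$

The condition in (a) is the stopping test of Algorithm 4.1 of [10]. On an admissible class, that algorithm therefore reads exactly $H(\Phi)$ periods in the worst case.

The *profile* of $u$ is the pair $(T_u,e_u)$, where $e_u(s)=d_u(s)-\min_{t\in T_u}d_u(t)$ for $s\in T_u$.

**Lemma 3.2.** *Let $u$ and $u\sigma$ be prefixes, where $\sigma$ is one table. For each $t\in T_{u\sigma}$ there is a nonempty set $P(t)\subseteq T_u$ such that*

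$$\Lambda_{u\sigma}(t)=\bigcup_{s\in P(t)}\Lambda_u(s). \tag{4}$$

*For $u$ of length at least 2, the sets $P(t)$ and the profile of $u\sigma$ depend only on $\sigma$ and the profile of $u$. If $\alpha C<1$ or $\beta$ is an integer, then every $e_u$ takes values in $\beta\mathbb Z\cap[0,C]$.*

*Proof.* Put $\mu(t)=\min_{s\in T_u}(e_u(s)+\sigma(s,t))$, and let $P(t)$ be the set of minimizers. Every optimal plan for $u\sigma\theta$ passes through $T_u$. Hence $T_{u\sigma}$ consists of the states that minimize $\mu+\alpha V_\theta$ for some continuation $\theta$.

Let $t\in T_{u\sigma}$. Every cheapest path to $t$ extends to an optimal plan for some continuation, so it passes through $T_u$. The cheapest paths to $t$ are therefore exactly the cheapest paths to states of $P(t)$, followed by the move to $t$. This proves (4), and also

$$e_{u\sigma}(t)=\beta\Big(\mu(t)-\min_{t'\in T_{u\sigma}}\mu(t')\Big). \tag{5}$$

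All prefixes of length at least 2 have the same continuations, which gives the second assertion.

Under either hypothesis of the last assertion, $\beta\mathbb Z\cap[0,C]$ consists of integers. Lemma 3.1(b) gives $0\le e_u\le C$. For prefixes of length 1, the values of $e_u$ lie in $\beta\mathbb Z$. Equation (5) carries this property to longer prefixes by induction. $\square$

**Theorem 3.3.** *Suppose that $\alpha C<1$ or that $1/\alpha$ is an integer, and put $\lambda=\lfloor\alpha C\rfloor+1$. Every admissible class satisfies*

$$H(\Phi)\le 2+\lambda^m\sum_{j=2}^k b(m,j).$$

*If, in addition, every forecast has a unique optimal first decision, then $H(\Phi)\le2+\lambda^m b(m,2)\le 2+(4\lambda)^m/2$.*

*Proof.* Let $(\phi_1,\dots,\phi_N)$ be unsettled, with $N\ge2$. For $2\le n\le N$, let $u_n$ be its prefix of length $n$, and write $T_n$ and $\Lambda_n$ for $T_{u_n}$ and $\Lambda_{u_n}$. By Lemma 3.1(a), the labels on $T_n$ have empty intersection. Let $j_n$ be the least number of states of $T_n$ whose labels have empty intersection. Labels are nonempty, and one state for each first decision suffices, so $2\le j_n\le k$.

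Fix a value $j$ that occurs, and let $n^*$ be the last index with $j_{n^*}=j$. Choose labels $U_1,\dots,U_j$ of states of $T_{n^*}$ with empty intersection. For each $n$ with $j_n=j$, put

$$F_i(n)=\{s\in T_n:\Lambda_n(s)\subseteq U_i\},\qquad i=1,\dots,j.$$

Call the profile of $u_n$, together with the unordered family $\{F_1(n),\dots,F_j(n)\}$, the *signature* of $n$. We make two claims.

1. The sets $F_1(n),\dots,F_j(n)$ are nonempty and pairwise disjoint.
2. Different indices $n$ with $j_n=j$ have different signatures.

For the first claim, apply (4) backward from $n^*$ to $n$. This shows that each $U_i$ contains the label of a state of $T_n$, so $F_i(n)\ne\emptyset$. Suppose a state belonged to two of the sets. Together with one state from each of the other $j-2$ sets, it would give at most $j-1$ states whose labels have empty intersection. This contradicts $j_n=j$.

For the second claim, suppose that $n<n'$ have the same signature. Put $v=(\phi_{n+1},\dots,\phi_{n'})$. There is a permutation $\pi$ of $[j]$ with $F_i(n')=F_{\pi(i)}(n)$ for all $i$. Iterating Lemma 3.2 gives sets $P_v(t)\subseteq T_n$, for $t\in T_n$, with the following property. Whenever a prefix $w$ of length at least 2 has the profile of $u_n$, so does $wv$, and

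$$\Lambda_{wv}(t)=\bigcup_{s\in P_v(t)}\Lambda_w(s).$$

Taking $w=u_n$ shows that $P_v(t)\subseteq F_i(n)$ for all $t\in F_{\pi(i)}(n)$. Induction on $r\ge0$ now gives

$$\Lambda_{u_nv^r}(t)\subseteq U_i\qquad\text{for all }t\in F_{\pi^r(i)}(n).$$

Thus the labels on $T_{u_nv^r}=T_n$ have empty intersection for every $r$. By Lemma 3.1(a), every $u_nv^r$ is unsettled. The forecast $u_nvvv\cdots$ is then not well-posed, contrary to admissibility.

By the first claim and Lemma 3.2, there are at most $\lambda^m b(m,j)$ signatures for a given $j$. The second claim gives $N-1\le\lambda^m\sum_{j=2}^k b(m,j)$, which proves the first bound.

If optimal first decisions are unique, (3) shows that all labels on $T_n$ are singletons. Then $j_n=2$ for every $n$, which proves the second bound. $\square$

## 4 Classes That Meet the Bound

We describe the examples by their zero-cost moves.

**Definition 4.1.** *A **system** on $m$ positions consists of a start relation $R_0\subseteq[k]\times[m]$ and a set $\mathcal R$ of relations on $[m]$. For a finite word $w$ over $\mathcal R$, the **column** $c_w(s)$ is the set of $x\in[k]$ from which $s$ can be reached by following $R_0$ and then the relations of $w$ in order. The word is **settled** if some $x$ belongs to every nonempty column. The system has **depth** $N$ if its longest unsettled word has length $N$.*

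Appending a relation replaces the column of each position by the union of the columns of its predecessors. In particular, extensions of settled words are settled.

**Lemma 4.1.** *A system of finite depth $N$ yields, for every $\alpha\in(0,1)$, an admissible class with costs in $\{0,1\}$, a menu of at most $|\mathcal R|+m$ tables, and $H(\Phi)=N+3$.*

*Proof.* Take $C=1$. For a relation $R$, let $\sigma_R$ charge $0$ on $R$ and $1$ elsewhere. Let $\Sigma_1$ contain only the zero table. Let $\Sigma_2$ consist of $\sigma_{R_0}$ and the exposing tables. Let $\Sigma$ consist of the tables $\sigma_R$, for $R\in\mathcal R$, and the exposing tables.

By Lemma 3.1(c), $T_u=\{s:d_u(s)\le1\}$. This set contains a minimizer of $g_u$, so $e_u=d_u$ on it. Since $\alpha C<1$, Lemma 3.2 gives $e_u=0$. Hence $T_u$ is the set of minimizers of $g_u$, no $d_u(s)$ equals 1, and Assumption 2.1 holds.

Prefixes with an exposing table after period 1 are settled. Any other prefix $u$ of length $n\ge2$ corresponds to a word $w$ of length $n-2$. We show that $u$ is settled exactly when $w$ is, which proves the lemma.

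Suppose some column of $w$ is nonempty. Then $T_u$ is the set of positions with nonempty columns, and their labels are their columns. Lemma 3.1(a) gives the equivalence.

Suppose instead that all columns are empty, so that $w$ is settled. In the period in which they first became empty, every move out of a potentially optimal state cost 1. The sets $P(t)$ in the proof of Lemma 3.2 were then all equal, and so were the resulting labels. Hence $u$ is settled. $\square$

Say that a position has *color* $x$ if its column is $[k]\setminus\{x\}$, and that it is *white* if its column is $[k]$. A union of columns of two different colors is white. If every nonempty column is colored or white, the word is unsettled exactly when all $k$ colors are present.

**Theorem 4.2.** *For all $\alpha\in(0,1)$, $C\ge1$ and $2\le k\le m$, we have $H_{\alpha,C}(m,k)\ge2+b(m,k)$.*

*Proof.* By Lemma 4.1, it suffices to construct a system of depth $b-1$, where $b=b(m,k)$.

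A *pattern* is a division of $[m]$ into a set $Z$, a set $W$, and an unordered family of $k$ nonempty blocks. The sets $Z$ and $W$ may be empty. There are $b$ patterns. List them as

$$(Z^t,W^t,F^t_1,\dots,F^t_k),\qquad t=1,\dots,b,$$

numbering the blocks of each pattern arbitrarily. Order the list so that $|Z^t|$ is nonincreasing and, among patterns with equal $|Z^t|$, the size $|W^t|$ is nondecreasing.

Say that a word *shows pattern $t$* if the columns on $Z^t$ are empty, the positions of $W^t$ are white, and the $k$ blocks are monochromatic in $k$ different colors. Such a word is unsettled. Let $R_0$ join $x$ to every position outside $Z^1\cup F^1_x$. Then the empty word shows pattern 1.

For $1\le t<b$, define $R_t$ by giving position $y$ the predecessor set

$$\begin{cases}Z^t&\text{if }y\in Z^{t+1},\\ Z^t\cup F_i^t&\text{if }y\in F_i^{t+1},\\ [m]&\text{if }y\in W^{t+1}.\end{cases}$$

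Let $\mathcal R=\{R_1,\dots,R_{b-1}\}$. If $w$ shows pattern $t$, then $wR_t$ shows pattern $t+1$. So $R_1\cdots R_{b-1}$ is unsettled.

Now suppose that $w$ shows pattern $s$ and that $wR_t$ is unsettled. We claim that $wR_t$ shows pattern $t+1$ and that $t\ge s$. The index of the pattern then increases along every unsettled word, so the depth is $b-1$.

A position in $Z^t\setminus Z^s$ would have a nonempty column contained in every new column, and $wR_t$ would be settled. Hence $Z^t\subseteq Z^s$. The new columns are therefore empty on $Z^{t+1}$ and white on $W^{t+1}$. On each block $F_i^{t+1}$ they have a common value, which is empty, colored or white. All $k$ colors must be present, so $wR_t$ shows pattern $t+1$.

If $Z^t\ne Z^s$, then $|Z^t|<|Z^s|$, and so $t>s$. If $Z^t=Z^s$, then each $F_i^t$ lies inside a single block of pattern $s$, and different $i$ give different blocks. Thus $W^t\supseteq W^s$. If this inclusion is strict, then $t>s$. Otherwise the two patterns coincide and $t=s$. $\square$

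Theorems 3.3 and 4.2, with (1) and (2), give the following.

**Corollary 4.3.** *Suppose that $\alpha C<1$, which holds for every discount factor when $C=1$. Then:*

1. *$H_{\alpha,C}(m,2)=2+\tfrac12(4^m-2\cdot3^m+2^m)$.*
2. *For fixed $k$, $H_{\alpha,C}(m,k)=(k+2)^m/k!+O((k+1)^m)$ as $m\to\infty$.*
3. *$2+Q_m/(m-1)\le H_{\alpha,C}(m)\le2+Q_m$. In particular, $H_{\alpha,C}(m)^{1/m}\sim m/(e\ln m)$.*

*If instead $1/\alpha$ is an integer and $C$ is any fixed bound, then $H_{\alpha,C}(m)^{1/m}=\Theta(m/\ln m)$.*

For example, with ten states and costs in $\{0,1\}$, the worst case lies between 386,000 and 3.5 million periods.

The menu in Theorem 4.2 is about as large as the horizon it produces. The next construction shows that a large menu is not needed for the growth rate.

**Theorem 4.4.** *For $k\ge3$ and $m\ge k+3$, there is a system on $m$ positions with $2k-1$ relations and finite depth at least $(k-1)^{m-k-2}$. Consequently, for every $\alpha\in(0,1)$, there are admissible classes with $m$ states, costs in $\{0,1\}$, menus of fewer than $3m$ tables, and*

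$$H(\Phi)\ge\Big((1-o(1))\frac{m}{e\ln m}\Big)^m.$$

*Proof.* Rename the colors $0,1,\dots,k-2$ and $\#$, and call the first $k-1$ of them *digits*. Put $n=m-k-2$. The positions are a reference $r_a$ for each color $a$, a queue $z_0,\dots,z_n$, and a carry cell $z_*$. Choose $R_0$ so that $r_a$ has color $a$, the cells $z_0,\dots,z_{n-1}$ have color $0$, the cell $z_n$ has color $\#$, and $z_*$ has color $1$.

There are $2k-1$ rules $(a,f)\to(a',f')$:

$$\begin{aligned}(a,0)&\to(a,0)&&(0\le a\le k-2),&\qquad(\#,0)&\to(\#,1),\\ (a,1)&\to(a+1,0)&&(0\le a<k-2),&\qquad(k-2,1)&\to(0,1).\end{aligned}$$

Each rule defines a relation with the following predecessors.

- The only predecessor of $z_i$ is $z_{i+1}$, for $i<n$.
- The only predecessor of $z_n$ is $r_{a'}$, and that of $z_*$ is $r_{f'}$.
- Every reference is its own predecessor. In addition, $z_0$ is a predecessor of $r_a$, and $z_*$ is a predecessor of $r_f$.

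Every position has a predecessor, so all positions remain colored or white. Say that a rule *matches* if $z_0$ has color $a$ and $z_*$ has color $f$. At most one rule matches at any time.

As long as only matching rules are used, the references keep their colors, and the word is unsettled. Each run of $n+1$ such steps adds one to the $n$-digit number in base $k-1$ held in the queue. This continues until the counter overflows. At that point $(z_0,z_*)$ has colors $(\#,1)$, and no rule matches. The matching run has length $(n+1)((k-1)^n-1)+n\ge(k-1)^n$.

The first use of a rule that does not match turns some reference $r_a$ white, and it stays white. From then on no reference has color $a$, so that color is never again written into $z_n$ or $z_*$. After $n+1$ further steps it has disappeared, and the word is settled. The depth is therefore finite.

Finally, take $k=\lceil m/\ln m\rceil$. Then

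$$(m-k-2)\ln(k-1)=m\,(\ln m-\ln\ln m-1+o(1)),$$

and Lemma 4.1 gives the stated classes. $\square$

## 5 Other Rational Discount Factors

Some restriction on $\alpha$ and $C$ is necessary in Theorem 3.3. In this section $\alpha=p/q$ is in lowest terms, with $p\ge2$, and $D=pq$. Bounded integer costs can now create a nonzero cost difference so small that it takes a long time to affect any decision. We use such differences as timers between the steps of a system.

**Lemma 5.1.** *(a) If $\delta_0,\dots,\delta_n$ are integers and $p\nmid\delta_0$, then $\sum_t\delta_t\alpha^t\ne0$.*

*(b) For every $n\ge0$ there are integers $\delta_0,\dots,\delta_n\in[-D,D]$, with $p\nmid\delta_0$, such that the numbers $y_0=\delta_0$ and $y_t=\beta y_{t-1}+\delta_t$ satisfy $|y_t|\le D$ for all $t\le n$, and $y_n=p^{-n}$.*

*Proof.* The integer $q^n\sum_t\delta_t\alpha^t$ is congruent to $\delta_0q^n$ modulo $p$. This proves (a).

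For (b), start from $y_n=p^{-n}$ and work backward. Suppose that $t\ge1$ and $y_t=a/p^t$, with $a$ an integer and $|y_t|\le D$. Choose $\delta_t\in\{0,\dots,q-1\}$ with $\delta_tp^t\equiv a\pmod q$, and put $y_{t-1}=\alpha(y_t-\delta_t)$. Then $p^{t-1}y_{t-1}$ is an integer, and

$$|y_{t-1}|\le\alpha(D+q)=p(p+1)\le D.$$

Thus $\delta_0:=y_0$ is an integer in $[-D,D]$. Since $1=p^ny_n\equiv\delta_0q^n\pmod p$, it is not divisible by $p$. $\square$

**Theorem 5.2.** *Let $\alpha\in(0,1)$ be rational, with $1/\alpha$ not an integer. There is a bound $C$, depending only on $\alpha$, for which there are admissible classes with $m$ states, costs in $\{0,\dots,C\}$, menus of $O(m)$ tables, and*

$$\log_2H(\Phi)\ge\Big((1-o(1))\frac m{e\ln m}\Big)^m.$$

*Here $\alpha$ is fixed and $m\to\infty$.*

*Proof.* Choose an integer $\rho\ge1$ with $p^\rho\ge\beta$, and put $K=2\rho+3$. Choose an integer

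$$M>D\beta+\frac{D\alpha}{1-\alpha} \tag{6}$$

such that $C=M+D$ is not divisible by $q$. We use integer costs in $[-D,M]$, with the exposing tables shifted accordingly. Adding $D$ to every cost returns them to $\{0,\dots,C\}$ without changing $d_u$, $\Lambda_u$ or $T_u$.

Take the system of Theorem 4.4 on $m-2K-1$ positions, with $k=\lceil m/\ln m\rceil$. Its depth $N$ is finite and at least $((1-o(1))\,m/(e\ln m))^m$. It suffices to construct an admissible class with $H(\Phi)\ge2^{\lfloor N/K\rfloor}$.

The states are the positions, a *hub* $h$, and two states $(i,+)$ and $(i,-)$ for each *register* $i\in[K]$. The moves listed below are called *arcs*. In a start, hold or tick table, every other move costs $M$. All vectors $\delta$ have $K$ integer entries in $[-D,D]$.

- In period 1, every move is an arc of cost 0.
- In the *start table*, the pairs of $R_0$ cost 0. For every $x\in[k]$, the move $x\to h$ costs 0 and the move $x\to(i,\pm)$ costs $\pm\delta_i^0$. The fixed vector $\delta^0$, chosen below, has no entry divisible by $p$.
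- There is a *hold table* for each $\delta$ with $\delta_K=0$. Staying at a position or at $h$ costs 0, and staying at $(i,\pm)$ costs $\pm\delta_i$.
- There is a *tick table* for each $R\in\mathcal R$ and each $\delta$ with $\delta_K=0$ and $p\nmid\delta_1$. The pairs of $R$ and the move $h\to h$ cost 0. The move $h\to(1,\pm)$ costs $\pm\delta_1$, and $(i-1,\pm)\to(i,\pm)$ costs $\pm\delta_i$ for $2\le i\le K$.

Let $\Sigma_2$ consist of the start table and the exposing tables. Let $\Sigma$ consist of the hold, tick and exposing tables. The menu has $O(m)$ tables.

After a prefix of length $n\ge2$ without exposing tables, the path of arcs to $(i,\pm)$ is unique apart from its first decision. Write its cost as $\pm\alpha^{n-1}y$, and call $y$ the *content* of register $i$. A content begins as an integer not divisible by $p$. In each later period it is multiplied by $\beta$ and an entry of $\delta$ is added. A tick moves each content to the next register, discards that of register $K$, and starts a new one in register 1.

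We verify three claims.

*1. Assumption 2.1 holds.* For $u$ of length $n$, the number $d_u(s)$ is an integer combination of $\beta,\dots,\beta^n$. Hence $p^nd_u(s)$ is an integer multiple of $q$. Since $q\nmid C$ and $\gcd(p,q)=1$, we have $d_u(s)\ne C$. Lemma 3.1(c) applies.

*2. Every forecast is well-posed.* By Lemma 3.1(c), we need only consider a forecast without exposing tables. Let $u$ be a prefix of length at least 2, and let $w$ be the word of relations used in its ticks. Call a path *plain* if all its moves after period 1 are arcs ending at positions. Plain paths cost 0.

Consider a path that is not plain, and its first move that violates this condition. Either that move is an arc in period 2, available at the same cost after every first decision, or it costs $M$. In the second case, any first decision can reach the destination of that move at no greater cost, waiting at the hub if necessary. So a path that is not plain can be matched from every first decision. It follows that

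$$\Lambda_u(s)\ne[k]\quad\Longrightarrow\quad s\text{ is a position},\quad g_u(s)=0,\quad\Lambda_u(s)=c_w(s). \tag{7}$$

If the forecast has infinitely many ticks, then $w$ is eventually settled. By (7), some first decision then belongs to all labels, and $u$ is settled.

Otherwise only hold tables occur from some period on. The paths of arcs to $(K,+)$ and $(K,-)$ then have constant costs $\varepsilon$ and $-\varepsilon$, because $\delta_K=0$. Lemma 5.1(a) gives $\varepsilon\ne0$. Take a later prefix $u$ whose length $n$ satisfies $\beta^n|\varepsilon|>C$. By Lemma 3.1(b), no state with $g_u(s)=0$ belongs to $T_u$. By (7), all labels on $T_u$ equal $[k]$, and $u$ is settled.

*3. There is an unsettled prefix of length at least $2^{\lfloor N/K\rfloor}$.* Let $w=R_1\cdots R_N$ be an unsettled word, and put $\ell_j=2^{\lfloor j/K\rfloor}$ for all $j\ge0$. Phase 0 is period 2, with the start table. For $1\le j\le N$, phase $j$ consists of a tick with relation $R_j$, followed by $\ell_j-1$ holds. We choose $\delta^0$ and the later vectors so that all contents stay in $[-D,D]$. Choices that would fall after phase $N$ are ignored.

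Consider the content that starts in register 1 in phase $j\ge0$. During phases $j,\dots,j+K-2$, it receives

$$n+1=\ell_j+\dots+\ell_{j+K-2}$$

entries that we may choose, the first not divisible by $p$. Choose them by Lemma 5.1(b), so that the content ends at $p^{-n}$. It then spends $\ell=\ell_{j+K-1}\le2\ell_j$ periods in register $K$, receiving zeros. Since $n+1\ge(2\rho+2)\ell_j\ge(\rho+1)\ell$, we have $n\ge\rho\ell$. During these periods it is therefore at most $\beta^\ell p^{-n}\le1$.

Next consider a content that starts in phase 0 in register $i$, where $2\le i<K$. It receives $K-i$ entries that we may choose, and then a single zero. Lemma 5.1(b) keeps it in $[-D,D]$, since $\beta\le D$. Finally, put $\delta^0_K=1$. That content is discarded at the first tick.

Let $u$ be the resulting prefix. Every path of arcs through the first $t$ periods costs at least $-D\alpha^{t-1}$. A path that first leaves the arcs in period $t+1$ therefore costs at least

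$$-D\alpha^{t-1}+M\alpha^t-\frac{D\alpha^{t+1}}{1-\alpha},$$

which is positive by (6).

Let $s$ be a position with $c_w(s)\ne\emptyset$. Paths of arcs that end at $s$ are plain, so $g_u(s)=0$ and $\Lambda_u(s)=c_w(s)$. The same estimates give $d_u(s)\le D\beta<C$, so $s\in T_u$. The nonempty columns of $w$ have empty intersection. By Lemma 3.1(a), $u$ is unsettled, and its length is at least $\ell_N$. $\square$

## 6 Applications

We now transfer Theorem 4.4 to the two applications treated in [10]. In both, the data after period 1 arrive in *seasons* of $m$ periods. The data of a season are chosen freely from a finite list of scenarios, and the list is the same for all seasons after the first.

Well-posedness below is relative to this class of forecasts, and Assumption 2.1 is neither used nor claimed for it. The lower bounds persist in any larger class, because enlarging a class cannot settle an unsettled prefix.

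### 6.1 Equipment Replacement

One machine is needed in every period. A machine bought in period $n$ and kept for $x$ periods costs $f_n(x)$, valued in period $n$. The first decision is the lifetime of the first machine.

**Corollary 6.1.** *For every $\alpha\in(0,1)$ and all large $m$, there is a seasonal class of replacement problems with lifetimes at most $2m-1$ and fewer than $3m$ scenarios per season, in which every problem is well-posed and some problem has no forecast horizon shorter than $((1-o(1))\,m/(e\ln m))^m$.*

*Proof.* Take the class of Theorem 4.4 for the discount factor $\alpha^m$. Its period 1 costs are zero. For $n\ge2$, represent state $s\in S_n$ by a purchase in period $\tau(n,s)=1+(n-2)m+s$.

In period 1, let the lifetimes $x\in[k]$ cost 0. In period $\tau(n,s)$, let lifetime $m+t-s$ cost $\alpha^{-s}\phi_n(s,t)$, for each $t\in[m]$. This lifetime leads to period $\tau(n+1,t)$, and its discounted cost is $(\alpha^m)^{n-2}\phi_n(s,t)$. Give every other choice of period and lifetime a fixed cost $G>\alpha^{-m}/(1-\alpha^m)$.

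A plan that pays $G$ can be improved at the first such purchase by using only the listed lifetimes from then on. The remaining plans correspond to the plans for $\phi$, with proportional costs and the same first decisions. Each season reveals exactly one table of $\phi$. Both assertions now follow from Theorem 4.4. $\square$

### 6.2 Single-Item Production Planning with Concave Costs

As in [10], we consider plans that produce only when inventory is zero.

**Corollary 6.2.** *For every $\alpha\in(0,1)$ and all large $m$, there is a seasonal class of production planning problems with unit demand, holding cost $h(i)=i$, increasing concave production costs and fewer than $3m$ scenarios per season, in which every problem is well-posed and some problem has no forecast horizon shorter than $((1-o(1))\,m/(e\ln m))^m$.*

*Proof.* A lot of size $x$ incurs the holding cost $\eta(x)=\sum_{t=1}^{x-1}\alpha^t(x-t)$, which is convex in $x$. Take the functions $f_n$ from Corollary 6.1, and put $f_n(0)=0$ and $f_n(2m)=G$. Define the production cost by

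$$c_n(x)=f_n(x)-\eta(x)+A(1-\alpha^x),\qquad x=0,\dots,2m.$$

Interpolate linearly, and extend the last segment to all larger $x$. Only finitely many functions $f_n$ occur, so one sufficiently large $A$ makes every $c_n$ increasing and concave.

The function $c_n(x)+\eta(x)-A(1-\alpha^x)$ equals $f_n(x)$ for $x\le2m$. It is convex on the integers $x\ge2m-1$, and $f_n(2m-1)\le G$. Hence it is at least $G$ for all $x\ge2m$.

Over the successive lots of any plan, the discounted terms $A(1-\alpha^x)$ telescope to $A$. So lots of size $2m$ or more are never optimal, and the optimal lot sizes are exactly the optimal lifetimes of Corollary 6.1. $\square$

## 7 Conclusion

We have measured the forecasting that the solvability guarantee of [10] can require. For admissible menu classes with costs in $\{0,1\}$, the worst case is a Bell number up to a factor linear in the number of states. Without ties in the first decision it is at most singly exponential. For a fixed larger cost bound, growth of order $(\Theta(m/\ln m))^m$ persists when $1/\alpha$ is an integer. For every other rational $\alpha$, a suitable fixed cost bound permits at least doubly exponential horizons.

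Two questions remain open. The first is to close the factor $m-1$ in Corollary 4.3. The second is to bound $H_{\alpha,C}(m)$ from above in the setting of Theorem 5.2, where we have proved only that it is finite.
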